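# Inference for Block-wise Missing Data without Complete Cases or Unlabelled Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

When two blocks of covariates never appear in the same labelled record, existing methods for linear regression obtain their cross-covariance from an auxiliary unlabelled sample. We show that this sample can often be dispensed with. Suppose that the error is independent of the covariates and has an unknown light-tailed law. Suppose also that the convex hull of the covariate support is a polytope, as it is for categorical variables and for continuous variables on a box. Then almost every coefficient vector is determined by the bivariate laws of the response with each single covariate, and an explicit estimator is root-$n$ consistent and asymptotically normal. The estimating equations come from the complex zeros of the moment generating function of the response. For bounded continuous covariates in three or more disjoint blocks, we prove a dichotomy: root-$n$ inference needs either no unlabelled records or order $n$ of them, according to the rank of an inverse regression matrix. For a fixed number of active covariates, the method extends to nearly exponential dimension.

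**Keywords:** block-missing data, data combination, entire functions, identification, statistical matching

## 1. Introduction

Studies that share an outcome often measure different predictors. Pooling them gives block-wise missing data, in which whole modalities are absent for whole groups of subjects. Methods for such data either impute the absent blocks (Xue et al., 2021) or assemble a covariance matrix from the available pairs of variables (Yu et al., 2020; Long et al., 2026). Both routes rely on subjects for whom different modalities were measured together.

Song et al. (2024) showed that these subjects need not be labelled. Their confidence intervals require only that each covariate appear with the response in some group, because a much larger unlabelled sample supplies the Gram matrix. Risebrow and Berrett (2026) then determined the minimax estimation rates. Their rate contains a term inversely proportional to the smallest number of records, labelled or not, in which two modalities appear together. This theory gives no consistency when that number is zero.

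The case of no joint record is a form of the statistical matching problem, which is known for its lack of identification. The usual remedy is to assume conditional independence, or a parametric analogue of it (D'Orazio et al., 2006; Ahfock et al., 2019). Kitagawa and Sawada (2023) study the design closest to ours, with several short regressions of one outcome on different regressors. They obtain bounds on the long regression. Cross and Manski (2002) and D'Haultfœuille et al. (2025) derive bounds for related designs.

Non-normality is known to restore identification in other problems, notably errors-in-variables regression (Reiersøl, 1950; Ben-Moshe, 2021). For variables that are never observed together, Huang et al. (2020) use a linear acyclic model with independent non-Gaussian disturbances for all variables, and Guo et al. (2024) use higher moments of residuals. We leave the dependence among the covariates unmodelled. Our use of complex zeros is closer in spirit to blind deconvolution (Lane and Bates, 1987; Gassiat et al., 2022).

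In this paper we keep the linear model and the coverage condition of Song et al. (2024), and remove the unlabelled sample. The blocks may be disjoint, and each record may contain just one covariate. There are three main results.

1. If the covariate support has a polytope as its convex hull, then almost every coefficient vector is identified. It solves an explicit linear system, whose sample version gives root-$n$ confidence intervals and tests (Theorems 2 and 3).
2. For bounded covariates and almost every coefficient vector, the system has the same null space as $\operatorname{Cov}\{\mathbb E(X\mid Y)\}$. When this matrix is singular, a lower bound for continuous designs with three or more disjoint blocks rules out regular root-$n$ estimation, even with $o(n)$ unlabelled records (Theorem 5).
3. A fixed number of active covariates can be located among $\exp(n^\gamma)$ candidates, $\gamma<1$, and their coefficients estimated at rate $n^{-1/2}$. No unlabelled data are used (Theorem 7).

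These results concern a given distribution and its local neighbourhoods, so they are compatible with the worst-case bounds above.

Section 2 presents the model and the procedure, and Section 3 states the theory. Section 4 works through three examples, and Section 5 discusses limitations. The proofs are in the Appendix.

## 2. Model and Methodology

### 2.1 Model and Data Description

Let
$$Y=X^\top\beta^\star+\epsilon,\qquad \epsilon\text{ independent of }X\in\mathbb R^p. \tag{1}$$
The laws of $X$ and $\epsilon$ are unknown, and any intercept is absorbed in $\epsilon$. The $n$ subjects fall into groups $\mathcal S_1,\dots,\mathcal S_K$ of sizes $n_1,\dots,n_K$. In group $k$ we see $Y$ and the subvector $Z^{(k)}=X_{\mathcal I(k)}$. The dimension $p$ is fixed except in Theorem 7. We assume the following.

**(A1)** The records are independent, and those in group $k$ have the law of $(Y,Z^{(k)})$ under (1).

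**(A2)** $K$ is fixed, $n_k/n\to\pi_k>0$, and $\bigcup_k\mathcal I(k)=\{1,\dots,p\}$.

**(A3)** $\mathbb E\exp\{t(\|X\|+|\epsilon|)\}<\infty$ for every $t>0$.

**Remark 1** *Condition (A3) covers sub-Gaussian covariates and errors. The sets $\mathcal I(k)$ need not overlap. Our procedure uses only the pairs $(X_j,Y)$, so it applies when $K=p$ and $\mathcal I(k)=\{k\}$.*

### 2.2 Inference by Contour Integration

Write $T=X^\top\beta^\star$. Let $M$, $M_T$ and $M_\epsilon$ be the moment generating functions of $Y$, $T$ and $\epsilon$, regarded as entire functions of $z\in\mathbb C$. For integers $q\ge1$, put
$$F_{j,q}(z)=\mathbb E(X_j^qe^{zY}),\qquad F=(F_{1,1},\dots,F_{p,1})^\top,\qquad m=F/M.$$
The functions $M$, $F_{j,q}$ and $m$ are determined by the laws of the pairs $(X_j,Y)$. Independence gives
$$M=M_TM_\epsilon,\qquad F_{j,q}=M_\epsilon\,\mathbb E(X_j^qe^{zT}),\qquad m=\frac{\mathbb E(Xe^{zT})}{M_T}. \tag{2}$$
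Hence $m^\top\beta^\star=M_T'/M_T$, and
$$D:=\frac{M'}{M}-m^\top\beta^\star=\frac{M_\epsilon'}{M_\epsilon}. \tag{3}$$

Because $M_\epsilon$ is unknown, (3) may appear to say nothing about $\beta^\star$. It does, however, restrict the poles of $D$. By (2) and (3),
$$F_{j,q}(z)D(z)=M_\epsilon'(z)\,\mathbb E(X_j^qe^{zT})\quad\text{is entire}. \tag{4}$$
Integration around a circle therefore eliminates both unknown distributions.

Call $R\ge1$ *admissible* if $M$ has no zero on $|z|=R$. Let $\nu_R$ be the number of its zeros in $|z|<R$, counted with multiplicity. For integers $1\le j\le p$, $1\le q\le R$ and $0\le r\le\nu_R$, define
$$a_{j,q,r}=\frac1{2\pi\mathrm i}\oint_{|z|=R}\Big(\frac zR\Big)^r\frac{F_{j,q}F}{M}\,dz,\qquad
c_{j,q,r}=\frac1{2\pi\mathrm i}\oint_{|z|=R}\Big(\frac zR\Big)^r\frac{F_{j,q}M'}{M}\,dz. \tag{5}$$
These quantities are real, by conjugation symmetry. Delves and Lyness (1967) used contour moments of this kind to locate zeros. Stack the rows $a_{j,q,r}^\top$ into a matrix $A_R$ and the numbers $c_{j,q,r}$ into a vector $c_R$. Cauchy's theorem and (4) give
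$$A_R\beta^\star=c_R. \tag{6}$$
This system replaces the normal equations. It involves no joint moment of two covariates.

To estimate it, let $n_{(j)}$ be the number of records containing $X_j$. Put $w_{ij}=n/n_{(j)}$ if record $i$ contains $X_j$, and $w_{ij}=0$ otherwise. Set
$$\widehat M(z)=\frac1n\sum_{i}e^{zY_i},\qquad \widehat F_{j,q}(z)=\frac1n\sum_iw_{ij}X_{ij}^qe^{zY_i}.$$
Substitute these in (5), with $\nu_R$ replaced by the number $\hat\nu_R$ of zeros of $\widehat M$ in the disc. The estimator is
$$\hat\beta=\widehat A_R^{+}\hat c_R, \tag{7}$$
where $+$ denotes the Moore–Penrose inverse.

For its variance, let $\widehat D=(\widehat M'-\widehat F^\top\hat\beta)/\widehat M$. Let $\hat\xi_i$ be the vector with entries
$$\frac1{2\pi\mathrm i}\oint_{|z|=R}\Big(\frac zR\Big)^re^{zY_i}\Big\{w_{ij}X_{ij}^q\widehat D+\frac{\widehat F_{j,q}}{\widehat M}\Big(Y_i-\sum_lw_{il}X_{il}\hat\beta_l-\widehat D\Big)\Big\}dz, \tag{8}$$
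and let $\bar\xi_k$ be its average over group $k$. Define
$$\widehat\Gamma=\frac1n\sum_k\sum_{i\in\mathcal S_k}(\hat\xi_i-\bar\xi_k)(\hat\xi_i-\bar\xi_k)^\top,\qquad \widehat V=\widehat A_R^+\widehat\Gamma(\widehat A_R^{+})^\top.$$
The confidence interval for $\beta^\star_j$ is
$$\hat\beta_j\pm\Phi^{-1}(1-\alpha/2)\,(\widehat V_{jj}/n)^{1/2}, \tag{9}$$
where $\Phi$ is the standard normal distribution function.

### 2.3 Tuning Parameter Selection

The circle must enclose enough zeros for $A_R$ to have rank $p$. Draw $R_0$ uniformly from $(0,1)$, independently of the data. Since $M$ has countably many zeros, the radii $R_0+1,R_0+2,\dots$ are almost surely all admissible. We condition on such an $R_0$.

Use the first $R\in\{R_0+1,\dots,R_0+n\}$ for which $\widehat M$ has no zero on the circle and the smallest singular value of $\widehat A_R$ is at least $1/\log n$. If no radius qualifies, set $\hat\beta=0$ and report the whole line as the interval.

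### 2.4 Numerical Algorithm

The integrands are analytic and periodic in the angle, so the trapezoidal rule converges geometrically. The zeros themselves need not be found. The theory below refers to the exact integrals.

When $p$ is large, we begin with a screening step for covariates scaled to $[-1,1]$. Weighting the records by $e^{tY}$, for large $t$, pushes each active covariate to an end of its range. This is a form of identification at infinity (Chamberlain, 1986).

**Algorithm 1**

1. *(High dimensions only.)* With $t_n=(\log n)^{1/3}$, retain the covariates in
$$\widehat S=\{j:|\widehat F_{j,1}(t_n)|/\widehat M(t_n)>1-t_n^{-1/2}\},$$
and set the other coefficients to zero.
2. For $R=R_0+1,R_0+2,\dots$, compute $\hat\nu_R=(2\pi\mathrm i)^{-1}\oint\widehat M'/\widehat M\,dz$ and $\widehat A_R$. Stop as in Section 2.3.
3. Return (7) and (9).

## 3. Asymptotic Properties

Call $b\in\mathbb R^p$ *compatible* if there is a model $\widetilde Y=\widetilde X^\top b+\tilde\epsilon$, with $\tilde\epsilon$ independent of $\widetilde X$, such that $(\widetilde X_j,\widetilde Y)$ has the law of $(X_j,Y)$ for every $j$. Nothing else is required of this competing model. We say that $\beta^\star$ is *identified* if it is the only compatible vector.

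"Almost every $\beta^\star$" refers to Lebesgue measure, with the laws of $X$ and $\epsilon$ held fixed. A meromorphic function is called entire if all its singularities are removable. Define
$$\mathcal N=\{d\in\mathbb R^p:F_{j,q}\,d^\top m\text{ is entire for all }j,q\},\qquad\Lambda=\operatorname{Cov}\{\mathbb E(X\mid T)\}.$$
We use two further conditions.

**(B1)** At each zero of $M_T$, at least one of the functions $F_{j,q}$ is nonzero.

**(B2)** $X=X^\circ+W$, where the convex hull of the support of $X^\circ$ is a bounded polytope with nonempty interior, and $W$ is an independent centred Gaussian vector, possibly zero.

Condition (B1) holds if every zero $\zeta$ of $M_T$ is a simple zero of $M$, because then $F(\zeta)^\top\beta^\star=M'(\zeta)\ne0$. Condition (B2) holds for every finitely supported law with nonsingular covariance, and for every positive density on a box or simplex. It includes a correlated normal law truncated to a box of any size.

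**Theorem 2** *(Identification) Suppose that (A3) holds.*

*(i) For all sufficiently large admissible $R$, $\ker A_R=\mathcal N$. Every compatible $b$ satisfies $b-\beta^\star\in\mathcal N$.*

*(ii) Condition (B1) holds for almost every $\beta^\star$.*

*(iii) If (B1) holds and $X$ is bounded, then*
$$\mathcal N=\ker\Lambda=\ker\operatorname{Cov}\{\mathbb E(X\mid Y)\}.$$

*(iv) If (B2) holds, then $\mathcal N=\{0\}$ for almost every $\beta^\star$.*

*(v) If (B1) holds and $X$ is sub-Gaussian, then $\beta^\star$ is identified whenever the joint cumulant vectors $\operatorname{cum}(X,Y,\dots,Y)$ of orders three and higher span $\mathbb R^p$.*

The last matrix in (iii) is the one used in sliced inverse regression (Li, 1991). It has rank at most one for elliptical designs. Part (iii) says that (6) determines $\beta^\star$ exactly when the $p$ curves $y\mapsto\mathbb E(X_j\mid Y=y)$ are linearly independent modulo constants. Part (iv) says that this is the typical situation under (B2).

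For inference we allow the model to vary locally. Let $\mathcal P(\delta)$ contain the models (1) that have the same error law, a coefficient vector $b$ with $\|b-\beta^\star\|\le\delta$, and a covariate law $\widetilde{\mathbb P}_X$ with $|d\widetilde{\mathbb P}_X/d\mathbb P_X-1|\le\delta$.

**Theorem 3** *(Asymptotic normality) Suppose that (A1)–(A3) hold and $\mathcal N=\{0\}$. There is a matrix $V$ such that, for every $L<\infty$ and every sequence of models in $\mathcal P(L/\sqrt n)$ with coefficients $\beta_n$,*
$$\sqrt n(\hat\beta-\beta_n)\xrightarrow{d}N(0,V),\qquad\widehat V\xrightarrow{p}V.$$
*If $\epsilon$ has finite Fisher information for location, then $V$ is positive definite.*

Theorems 2 and 3 combine to give the main result.

**Corollary 4** *Suppose that (A1)–(A3) and (B2) hold. Then almost every $\beta^\star$ is identified, and $\hat\beta$ is root-$n$ consistent and asymptotically normal. If also $\epsilon$ has finite Fisher information, then (9) has asymptotic coverage $1-\alpha$, and for every nonempty index set $J$,*
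$$n(\hat\beta_J-\beta_J^\star)^\top(\widehat V_{JJ})^{-1}(\hat\beta_J-\beta^\star_J)\xrightarrow{d}\chi^2(|J|).$$

We next show that $\Lambda$ limits every method, and not just ours. Let $\mathcal G$ be the graph on $\{1,\dots,p\}$ that joins two covariates if no group observes both.

**(D1)** $X$ has mean zero and a density $f$ that is continuous and positive on an open convex set $\mathcal X$, and zero elsewhere.

**(D2)** $\epsilon$ has an absolutely continuous density $g$ with $I_\epsilon=\int(g')^2/g<\infty$.

**(D3)** No nonzero $u\in\mathbb R^p$ satisfies $u_j\beta_l^\star+u_l\beta^\star_j=0$ on every edge $\{j,l\}$ of $\mathcal G$.

If $\beta^\star$ has no zero entry, (D3) says that every connected component of $\mathcal G$ contains an odd cycle, since $u_j/\beta_j^\star$ must change sign along each edge. Condition (D3) also holds whenever the blocks are disjoint and at least three of them contain an active covariate.

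**Theorem 5** *(Lower bound) Suppose that (A1)–(A3) and (D1)–(D3) hold, and that $N=o(n)$ independent complete unlabelled records are also available. For $\ell\neq0$, let $\sigma_\ell^2=\ell^\top\Lambda^+\ell/I_\epsilon$ if $\ell$ is in the range of $\Lambda$, and $\sigma_\ell=\infty$ otherwise. Then, for every estimator sequence $\tilde\theta_n$ and every $x>0$,*
$$\lim_{L\to\infty}\liminf_{n\to\infty}\sup_{\mathcal P(L/\sqrt n)}\mathbb P\big(\sqrt n\,|\tilde\theta_n-\ell^\top b|>x\big)\ge2\Phi(-x/\sigma_\ell). \tag{10}$$

With complete records, the information for $\beta^\star$ is $I_\epsilon\operatorname{Cov}(X)$. Theorem 5 shows that separating the blocks reduces it to at most $I_\epsilon\Lambda$. Call an estimator *regular* if its error, multiplied by $\sqrt n$, has the same limit law along all the sequences in Theorem 3.

**Corollary 6** *(How many unlabelled records are needed) Suppose that $X$ is bounded and that (A1)–(A3), (B1) and (D1)–(D3) hold.*

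*(i) If $\operatorname{Cov}\{\mathbb E(X\mid Y)\}$ is nonsingular, a regular estimator of $\beta^\star$ exists with $N=0$.*

*(ii) If it is singular, no regular estimator exists with $N=o(n)$.*

In case (ii), taking $N$ proportional to $n$ is enough, since sample covariances can then be substituted in $\operatorname{Cov}(X)^{-1}\operatorname{Cov}(X,Y)$.

Finally, let $p$ grow with $n$. Write $S_0=\{j:\beta_j^\star\ne0\}$ for the unknown, nonempty active set.

**(E1)** $X\in[-1,1]^p$, $\epsilon$ is sub-Gaussian, and $\log p=O(n^\gamma)$ for some $\gamma<1$. The sets $S_0$ and $\mathcal I(k)\cap S_0$, the vector $\beta^\star_{S_0}$ and the law of $(X_{S_0},\epsilon)$ do not depend on $n$.

**(E2)** There are constants $c>0$ and $\kappa\ge0$ such that, for all $j\le p$, all $\eta\in(0,1]$ and both signs,
$$\mathbb P(\pm X_j\ge1-\eta\mid X_{S_0\setminus\{j\}})\ge c\eta^\kappa\quad\text{almost surely}.$$

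Condition (E2) holds if these conditional laws have densities bounded below on $[-1,1]$, or masses bounded below at $\pm1$. It does not restrict the dependence among the inactive covariates.

**Theorem 7** *(High dimensions) Under (A1), (A2), (E1) and (E2), $\mathbb P(\widehat S=S_0)\to1$. Moreover, for almost every $\beta^\star_{S_0}$, Algorithm 1 satisfies*
$$\|\hat\beta-\beta^\star\|_1=O_p(n^{-1/2}),\qquad\sqrt n(\hat\beta_{S_0}-\beta^\star_{S_0})\xrightarrow{d}N(0,V),\qquad\widehat V\xrightarrow{p}V,$$
*where $V$ is the matrix of Theorem 3 for the regression on $X_{S_0}$.*

For comparison, Theorem 3 of Song et al. (2024) needs far more unlabelled than labelled records, a sparse precision matrix, and a sparse projection of $Y$ on each block. Theorem 7 needs none of these. Their result does allow Gaussian designs and a growing active set, which ours does not.

## 4. Examples

**Example 1: the equations in closed form.** Let $X_1,X_2\in\{-1,1\}$ have mean zero and correlation $\rho\in(-1,1)$, with $\rho\ne-1/2$. Take $\beta^\star=(2,1)^\top$ and a normal error. With $\Delta(z)=(1+\rho)\cosh2z-\rho$, direct calculation gives
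$$M_T=\Delta\cosh z,\qquad m=\tanh z\,\Big(1+\frac{1+\rho}{\Delta},\ 1+\frac{2\rho}{\Delta}\Big)^\top.$$
All zeros of $M$ are simple, so (4) says that every residue of $m$ has inner product one with $\beta^\star$. The residues at $\mathrm i\pi/2$ and at a zero of $\Delta$ are
$$\frac{(\rho,\,1)^\top}{1+2\rho}\qquad\text{and}\qquad\frac{(1+\rho,\,2\rho)^\top}{2(1+2\rho)}.$$
They are linearly independent, and the two equations have the solution $(2,1)^\top$. Both residues are determined by the observed laws, although $X_1$ and $X_2$ are never seen together.

**Example 2: "almost every" cannot be replaced by "every".** Let $U_1,U_2,U_3$ be independent random signs, let $e$ be an independent normal variable, and put $Y=U_1+U_2+U_3+e$.

- The design $X=(U_1+2U_3,\ U_2-U_3)^\top$ satisfies (1) with coefficients $(1,1)$ and error $e$.
- The design $\widetilde X=(U_1+2U_3,\ U_1-U_3)^\top$ satisfies (1) with coefficients $(2/3,1/3)$ and error $U_2+e$.

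Both designs satisfy (B2). Their first covariates coincide, and exchanging $U_1$ and $U_2$ shows that $(X_2,Y)$ and $(\widetilde X_2,Y)$ have the same law.

**Example 3: a zero conditional mean of the error is not enough.** In Example 1, add $\eta x_1x_2h(y)$ to the joint density of $(X,Y)$, where $h$ is the uniform density on $[-1,1]$ and $\eta\neq0$ is small. The result is a density with the same two bivariate laws. Its regression function is
$$x^\top\beta^\star\,\frac{1+\rho x_1x_2}{1+(\rho+4\eta)x_1x_2}.$$
This function is odd on $\{-1,1\}^2$, hence linear, and its coefficients differ from $\beta^\star$.

## 5. Concluding Remarks

For a broad class of designs, a linear regression with independent errors can be recovered at the parametric rate from its pairwise scatterplots. The jointly normal model gives a misleading picture of this problem. There $M$ has no zeros, and (6) is empty.

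The gain has costs. Independence of the error is essential, as Example 3 shows. The variance may be large when the design is nearly elliptical, the noise is strong or many covariates are active, and we have not studied finite-sample performance. Theorem 7 is an oracle property for fixed nonzero coefficients, and is not uniform as they approach zero.

Two questions remain open. One is whether optimal weighting of (6) attains the efficiency bound under (D3). The other is the exact condition for root-$n$ estimation with only two blocks, where (D3) fails and our rank condition is only shown to be sufficient.

## Appendix A. Preliminary

We prove four lemmas. Condition (A3) is in force throughout this appendix.

**Lemma 8** *For admissible $R$, $A_Rd=0$ if and only if $F_{j,q}\,d^\top m$ has no pole in $|z|<R$ for all $j\le p$ and $q\le R$.*

**Proof** Sufficiency is Cauchy's theorem. For necessity, fix $j$ and $q$. Let $Q$ be the monic polynomial of degree $\nu_R$ whose zeros are those of $M$ in the disc. The principal parts of $F_{j,q}\,d^\top F/M$ in the disc sum to $P/Q$, for a polynomial $P$ of degree less than $\nu_R$.

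Up to nonzero factors, the numbers $a_{j,q,r}^\top d$ are the coefficients of $z^{-r-1}$ in the expansion of $P/Q$ at infinity. If they vanish for $0\le r\le\nu_R$, then $P(z)\to0$ at infinity. Hence $P=0$. ∎

**Lemma 9** *Condition (B1) holds for almost every $\beta^\star$.*

**Proof** The function $G(z,b)=\mathbb Ee^{zb^\top X}$ is entire on $\mathbb C\times\mathbb C^p$, and $G(0,b)=1$. For $r\ge1$, let $\mathcal Z_r$ be the set of $(z,b)\in\mathbb C\times\mathbb R^p$ such that $z$ is a zero of $G(\cdot,b)$ of multiplicity exactly $r$.

By the implicit function theorem, each point of $\mathcal Z_r$ has a neighbourhood in which $\{\partial_z^{r-1}G=0\}$ is the graph of a holomorphic function $z=\zeta(b)$. We may take the domain of $\zeta$ to be a complex ball with real centre. Countably many such graphs cover $\mathcal Z_r$. For each $r$ and each graph, consider the holomorphic functions
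$$b\mapsto(\partial_z^sG)(\zeta(b),b)\quad(0\le s<r),\qquad b\mapsto M_\epsilon(\zeta(b)). \tag{11}$$
Discard the real zeros of every function in (11) that is not identically zero. This removes a null subset of $\mathbb R^p$.

Let $\beta^\star$ be a remaining point, and let $z_0$ be a zero of $M_T=G(\cdot,\beta^\star)$ of multiplicity $r$. Then $z_0\neq0$, and $z_0=\zeta(\beta^\star)$ for one of the graphs covering $\mathcal Z_r$. The first $r$ functions in (11) vanish at $\beta^\star$, so they vanish identically. Thus $\zeta(b)$ is a zero of $G(\cdot,b)$ of multiplicity at least $r$. By Rouché's theorem, it is the only zero near $z_0$ when $b$ is near $\beta^\star$.

Since $G(z_0/t,t\beta^\star)=0$, we obtain $\zeta(t\beta^\star)=z_0/t$ for $t$ near one. This has two consequences.

- The zeros of $M_\epsilon$ are isolated, so $M_\epsilon\circ\zeta$ is not identically zero. As $\beta^\star$ was not discarded, $M_\epsilon(z_0)\ne0$.
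- Differentiating in $t$ gives $\nabla\zeta(\beta^\star)^\top\beta^\star=-z_0$. Hence $\partial_j\zeta(\beta^\star)\ne0$ for some $j$.

Suppose that $F_{j,q}(z_0)=0$ for this $j$ and all $q\ge1$. By (2), $\mathbb E(X_j^qe^{z_0T})=0$ for all $q\ge0$. Summing the exponential series gives $G(z_0,\beta^\star+te_j)=0$ for all $t$. Then $\zeta(\beta^\star+te_j)=z_0$ for small $t$, which contradicts $\partial_j\zeta(\beta^\star)\ne0$. ∎

The next lemma shows that a bounded variable has enough zeros for our purpose. It is a completeness statement of the kind found in the theory of mean-periodic functions (Schwartz, 1947). We prove it by the classical device of rescaling a subharmonic function, using two known facts.

- A sequence of subharmonic functions on $\mathbb C$ that is locally uniformly bounded above either tends to $-\infty$ locally uniformly or has a subsequence converging in $L^1_{\rm loc}$ (Hörmander, 1990, Theorem 4.1.9).
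- If an entire function has exponential type at most $\tau$ and modulus at most $C$ on $\mathbb R$, then its modulus at $z$ is at most $Ce^{\tau|\operatorname{Im}z|}$ (Boas, 1954, Theorem 6.2.4).

**Lemma 10** *Let $T$ and $U$ be bounded real random variables. If $h(z)=\mathbb E(Ue^{zT})/\mathbb E(e^{zT})$ is entire, then it is constant.*

**Proof** We may assume that $|U|\le1$ and $h\not\equiv0$. Let $[t_-,t_+]$ be the convex hull of the support of $T$, and put
$$H(z)=\max(t_-\operatorname{Re}z,\ t_+\operatorname{Re}z),\qquad v_R(z)=R^{-1}\log|\mathbb Ee^{RzT}|.$$
Each $v_R$ is subharmonic, with $v_R\le H$ and $v_R(0)=0$. For real $x$, $v_R(x)\to H(x)$ as $R\to\infty$.

For real $x\ne0$, $H$ is linear on the disc $B_x=\{|z-x|<|x|\}$. The sub-mean inequality for area measure gives
$$0\le\int_{B_x}(H-v_R)\le\pi x^2\{H(x)-v_R(x)\}\to0.$$
By the first fact, every sequence $R\to\infty$ has a subsequence along which $v_R$ converges in $L^1_{\rm loc}$. The discs $B_x$ cover the complement of the imaginary axis, so the limit is $H$. Therefore
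$$\delta_R:=\int_{|z|\le2}(H-v_R)\to0.$$

Since $|\mathbb E(Ue^{zT})|\le e^{H(z)}$, the subharmonic function $R^{-1}\log|h(Rz)|$ is at most $H(z)-v_R(z)$. Averaging over unit discs centred in $|z|\le1$ gives
$$\max_{|z|\le R}\log|h(z)|\le R\delta_R/\pi=o(R).$$
So $h$ has exponential type zero. Also $|h|\le1$ on $\mathbb R$. The second fact shows that $h$ is bounded, and Liouville's theorem finishes the proof. ∎

The last lemma shows that a change in the coefficients can be partly hidden by changing the dependence between covariates that are never observed together.

**Lemma 11** *Assume (D1)–(D3), and put $\varrho=-g'/g$. For every $d\in\mathbb R^p$ and $\eta>0$, there is $\phi\in C_c^\infty(\mathcal X)$ with $\int\phi=0$ such that*
$$s=\phi(X)/f(X)+d^\top X\,\varrho(\epsilon)$$
*satisfies, for every $k$,*
$$\mathbb E\big[\{\mathbb E(s\mid Z^{(k)},Y)\}^2\big]\le I_\epsilon(d^\top\Lambda d+\eta).$$

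**Proof** *Step 1: approximation.* Let $\mathcal H$ be the linear span of the functions $\partial_v\chi/f$, where $\chi\in C_c^\infty(\mathcal X)$ and $v^\top\beta^\star=0$. A function in $L^2(\mathbb P_X)$ is locally integrable on $\mathcal X$. If it is orthogonal to $\mathcal H$, its distributional derivative vanishes in every direction orthogonal to $\beta^\star$. The sections of $\mathcal X$ by the hyperplanes $x^\top\beta^\star=t$ are connected, so it is almost everywhere a function of $x^\top\beta^\star$.

It follows that $d^\top X-\mathbb E(d^\top X\mid T)$ lies in the closure of $\mathcal H$. As $\mathbb EX=0$, some $h\in\mathcal H$ satisfies
$$\mathbb E\{d^\top X-h(X)\}^2\le d^\top\Lambda d+\eta. \tag{12}$$

*Step 2: matching scores.* We construct $\phi\in C_c^\infty(\mathcal X)$ with $\int\phi=0$ such that, for all $k$,
$$\mathbb E\{\phi(X)/f(X)\mid Z^{(k)},Y\}=-\mathbb E\{h(X)\varrho(\epsilon)\mid Z^{(k)},Y\}. \tag{13}$$
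By linearity it suffices to treat $h=\partial_v\chi/f$.

Consider symmetric matrices $Q$ whose nonzero entries lie on edges of $\mathcal G$. For these,
$$u^\top Q\beta^\star=\sum_{\{j,l\}\in\mathcal G}Q_{jl}(u_j\beta^\star_l+u_l\beta^\star_j).$$
Thus (D3) says that $Q\mapsto Q\beta^\star$ is onto $\mathbb R^p$. Choose $Q$ with $Q\beta^\star=v$, and set $\phi=\frac12\sum_{j,l}Q_{jl}\partial_j\partial_l\chi$. This function integrates to zero.

Fix $k$ and write $I=\mathcal I(k)$. For a smooth compactly supported test function $\psi(x_I,y)$, put $\Psi(x_I,t)=\mathbb E\psi(x_I,t+\epsilon)$ and $\dot\Psi=\partial_t\Psi$. Integration by parts gives $\dot\Psi(x_I,t)=\mathbb E\{\psi(x_I,t+\epsilon)\varrho(\epsilon)\}$. Since $Q_{II}=0$ and $v^\top\beta^\star=0$, the chain rule gives
$$\frac12\sum_{j,l}Q_{jl}\partial_j\partial_l\{\Psi(x_I,x^\top\beta^\star)\}=\sum_{j\in I}v_j(\partial_j\dot\Psi)(x_I,x^\top\beta^\star)=\partial_v\{\dot\Psi(x_I,x^\top\beta^\star)\}.$$
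Multiply by $\chi$ and integrate by parts on both sides:
$$\int\phi(x)\Psi(x_I,x^\top\beta^\star)\,dx=-\int\partial_v\chi(x)\,\dot\Psi(x_I,x^\top\beta^\star)\,dx.$$
This reads $\mathbb E\{(\phi/f)(X)\psi(Z^{(k)},Y)\}=-\mathbb E\{h(X)\varrho(\epsilon)\psi(Z^{(k)},Y)\}$, which proves (13).

*Step 3: conclusion.* By (13),
$$\mathbb E(s\mid Z^{(k)},Y)=\mathbb E[\{d^\top X-h(X)\}\varrho(\epsilon)\mid Z^{(k)},Y].$$
Now apply Jensen's inequality, the independence of $\epsilon$ and $X$, and (12). ∎

## Appendix B. Proofs for Main Text

**Proof of Theorem 2.** (i) By Lemma 8, the subspaces $\ker A_R$ decrease with $R$, and their intersection is $\mathcal N$. Being finite-dimensional, they eventually equal $\mathcal N$.

Let $b$ be compatible. The variables $\widetilde X_j$ and $\widetilde Y$ have all exponential moments, so the competing model satisfies (A3) by Hölder's inequality. It has the same $A_R$ and $c_R$. Applying (6) to both models gives $A_R(b-\beta^\star)=0$ for every admissible $R$.

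(ii) This is Lemma 9.

For the remaining parts, note from (2) that $m$ can have poles only at zeros of $M_T$. Under (B1), some $F_{j,q}$ is nonzero at each such point. Hence (B1) implies
$$\mathcal N=\{d:d^\top m\text{ is entire}\}. \tag{14}$$

(iii) By (14) and Lemma 10, $d\in\mathcal N$ if and only if $d^\top m$ is constant. Its value is then $d^\top m(0)=d^\top\mathbb EX$. By (2), constancy is equivalent to each of the identities
$$\mathbb E\{d^\top(X-\mathbb EX)e^{zT}\}\equiv0,\qquad\mathbb E\{d^\top(X-\mathbb EX)e^{zY}\}\equiv0.$$
By uniqueness of Fourier transforms, these say respectively that $\mathbb E(d^\top X\mid T)$ and $\mathbb E(d^\top X\mid Y)$ are constant.

(iv) Let $\mu=\mathbb EX^\circ$. For $r\ge1$, define
$$g_r(b)=\mathbb E\{(X^\circ-\mu)(b^\top X^\circ)^r\},\qquad\mathcal V(b)=\operatorname{span}\{g_r(b):r\ge1\}.$$
Each $g_r$ is a polynomial in $b$. Under (B2),
$$m(z)=\frac{\mathbb E\{X^\circ\exp(z\beta^{\star\top}X^\circ)\}}{\mathbb E\exp(z\beta^{\star\top}X^\circ)}+z\operatorname{Cov}(W)\beta^\star.$$
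The last term is entire. So (14) and Lemma 10 give $\mathcal N=\mathcal V(\beta^\star)^\perp$ whenever (B1) holds. By (ii), it remains to show that $\mathcal V(b)=\mathbb R^p$ for almost every $b$.

Let $s=\max_b\dim\mathcal V(b)$. We have $s\ge1$ because $g_1(b)=\operatorname{Cov}(X^\circ)b$. Choose $r_1,\dots,r_s$ such that the exterior product
$$\omega(b)=g_{r_1}(b)\wedge\dots\wedge g_{r_s}(b)$$
is a nonzero polynomial.

Let $v$ be a vertex of the polytope. It belongs to the support of $X^\circ$. For $b$ in a nonempty open set, it is the unique maximizer of $b^\top x$ over the polytope. For such $b$, exponential tilting concentrates the law at $v$, so
$$v-\mu=\lim_{t\to\infty}\frac{\mathbb E\{(X^\circ-\mu)\exp(tb^\top X^\circ)\}}{\mathbb E\exp(tb^\top X^\circ)}\in\mathcal V(b).$$
The membership follows by expanding the numerator in powers of $t$. Since $\dim\mathcal V(b)\le s$, the polynomial $\omega(b)\wedge(v-\mu)$ vanishes on an open set, and hence everywhere.

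Consequently, at every $b$ with $\omega(b)\ne0$, the space $\mathcal V(b)$ contains $v-\mu$ for all vertices $v$ simultaneously. These vectors span $\mathbb R^p$, and $\{\omega=0\}$ is a null set.

(v) Let $b$ be compatible, and put $\widetilde T=\widetilde X^\top b$ and $d=b-\beta^\star$. By (i) and (14),
$$d^\top m=M'_{\widetilde T}/M_{\widetilde T}-M_T'/M_T$$
is entire. Thus $M_{\widetilde T}$ and $M_T$ have the same zeros, with multiplicities. Both have order at most two, because the coordinates of $X$ and $\widetilde X$ are sub-Gaussian. By Hadamard's factorization theorem, their ratio is the exponential of a polynomial of degree at most two.

Hence $d^\top m^{(r)}(0)=0$ for all $r\ge2$. The vector $m^{(r)}(0)$ is the joint cumulant of $X$ with $r$ copies of $Y$. These vectors span $\mathbb R^p$, so $d=0$. ∎

**Proof of Theorem 3.** Let $R^*$ be the first radius in $R_0+1,R_0+2,\dots$ at which $A_R$ has rank $p$. It exists by Theorem 2(i). Collect $M$, $M'$ and the $F_{j,q}$ with $q\le R^*$ into a vector $\mathcal F$. Let $\mathcal F_n$ be the same vector under the $n$-th model, and $\widehat{\mathcal F}$ its sample version. Probabilities and expectations below refer to the $n$-th model.

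*Step 1: uniform approximation.* Condition (A3) and the mean value theorem give $\mathcal F_n-\mathcal F=O(n^{-1/2})$ uniformly on compact sets. The estimator $\widehat{\mathcal F}(z)$ is unbiased for $\mathcal F_n(z)$, with variance $O(1/n)$ uniformly on $|z|=R^*+1$. Cauchy's formula bounds the supremum of an entire function on $|z|\le R^*$ by a constant times its mean modulus on that larger circle. Hence
$$\sup_{|z|\le R^*}\|\widehat{\mathcal F}-\mathcal F_n\|=O_p(n^{-1/2}). \tag{15}$$

*Step 2: the selected radius.* On the finitely many candidate circles with $R\le R^*$, $|M|$ is bounded away from zero. By Rouché's theorem, $\hat\nu_R=\nu_R$ for all of them with probability tending to one. The zero counts of the $n$-th model also equal $\nu_R$ for large $n$.

It follows that $\widehat A_R-A_R=O_p(n^{-1/2})$. The smallest singular value of $\widehat A_R$ is thus $O_p(n^{-1/2})$ for $R<R^*$, and has a positive limit for $R=R^*$. So $R^*$ is selected with probability tending to one. We drop it from the notation.

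*Step 3: linearization.* On this event,
$$\hat\beta-\beta_n=\widehat A^+(\hat c-\widehat A\beta_n).$$
An entry of $\hat c-\widehat A\beta_n$ is the contour integral of
$$(2\pi\mathrm i)^{-1}(z/R^*)^r\,\widehat F_{j,q}(\widehat M'-\widehat F^\top\beta_n)/\widehat M.$$
By (6) for the $n$-th model, this integral vanishes when $\widehat{\mathcal F}$ is replaced by $\mathcal F_n$.

Expand the integrand to first order about $\mathcal F_n$. By (15), the remainder is $O_p(1/n)$ uniformly on the circle. Evaluating the derivative at $(\mathcal F,\beta^\star)$ instead of $(\mathcal F_n,\beta_n)$ adds another $O_p(1/n)$. Therefore
$$\hat c-\widehat A\beta_n=\frac1n\sum_i(\xi_i-\mathbb E\xi_i)+O_p(1/n),$$
where $\xi_i$ is (8) with $(M,F_{j,q},D,\beta^\star)$ in place of their estimates.

*Step 4: the limit.* The vector $\xi_i$ is a continuous function of the record and of the convergent weights $w_{ij}$. Its norm is at most $B_i=C\exp\{C(\|X_i\|+|Y_i|)\}$, and $\mathbb EB_i^4$ is bounded in $n$ by (A3). By dominated convergence, its covariance in group $k$ has a limit $\Gamma_k$ that does not depend on the local sequence. Lyapunov's theorem gives the stated normal limit, with
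$$V=A^+\Big(\sum_k\pi_k\Gamma_k\Big)(A^+)^\top.$$
Also $\max_i\|\hat\xi_i-\xi_i\|/B_i=o_p(1)$. The law of large numbers then gives $\widehat V\xrightarrow{p}V$.

*Step 5: nondegeneracy.* Suppose that the Fisher information is finite and $\ell^\top V\ell=0$. Then $\sqrt n\,\ell^\top(\hat\beta-\beta^\star)\to0$ in probability under the base model. The models with $\beta_n=\beta^\star+\ell/\sqrt n$ and unchanged covariate law are contiguous to it, by local asymptotic normality of the complete-data regression. So the same convergence holds under them. Step 4 shows that the limit under them is $\|\ell\|^2$. Hence $\ell=0$. ∎

**Proof of Theorem 5.** Fix $d$ with $\ell^\top d\ne0$ and $\eta>0$, and take $\phi$ and $s$ from Lemma 11. For small $\theta$, consider the model with covariate density $f+\theta\phi$, coefficients $\beta^\star+\theta d$ and error density $g$. Since $\phi/f$ is bounded, this model belongs to $\mathcal P(C|\theta|)$ for a constant $C$.

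By (D2), the complete-data family is differentiable in quadratic mean at $\theta=0$, with score $s$. This property passes to any statistic, whose score is the conditional expectation of $s$ (Le Cam and Yang, 1988). By Lemma 11, the labelled data are therefore locally asymptotically normal, with information at most $I_\epsilon(d^\top\Lambda d+\eta)$. At $\theta=t/\sqrt n$, the unlabelled log-likelihood ratio is $o_p(1)$, because $N=o(n)$.

To ensure positive information, also give the statistician an independent normal observation with mean $\theta$ and variance $1/(n\eta)$. The total information $\mathcal J$ then satisfies
$$0<\mathcal J\le I_\epsilon(d^\top\Lambda d+\eta)+\eta.$$

The local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5) bounds the local maximum risk, for a subconvex loss, below by the expected loss of a centred normal variable with the inverse-information variance. Our target is $\ell^\top\beta^\star+\theta\,\ell^\top d$, so that variance is $(\ell^\top d)^2/\mathcal J$. With the loss $1\{|\cdot|>x\}$, the left side of (10) is at least
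$$2\Phi\big(-x\sqrt{\mathcal J}/|\ell^\top d|\big).$$
Let $\eta\to0$. If $\ell$ is in the range of $\Lambda$, take $d=\Lambda^+\ell$. Otherwise take $d\in\ker\Lambda$ with $\ell^\top d\ne0$. ∎

**Proof of Corollary 6.** Part (i) follows from Theorems 2(iii) and 3. In part (ii), $\Lambda$ is singular by Theorem 2(iii). So for some $\ell$, the right side of (10) equals one for every $x$. For a regular estimator, the left side would tend to zero as $x\to\infty$. ∎

**Proof of Theorem 7.** Write $t=t_n$. By (2), $m_j(t)$ is the mean of $X_j$ under the law tilted by $e^{tT}$.

*Step 1: inactive covariates.* For $j\notin S_0$, (E2) with $\eta=1$ gives $|\mathbb E(X_j\mid X_{S_0})|\le1-c$. The tilt depends only on $X_{S_0}$, so $|m_j(t)|\le1-c$.

*Step 2: active covariates.* For $j\in S_0$, let $U=1-\operatorname{sign}(\beta_j^\star)X_j\in[0,2]$. Given $X_{S_0\setminus\{j\}}$, the tilt is proportional to $e^{-t|\beta_j^\star|U}$. By (E2), the tilted conditional probability of $U>2\eta$ is at most
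$$\frac{e^{-2t|\beta^\star_j|\eta}}{c\eta^\kappa e^{-t|\beta_j^\star|\eta}}.$$
Taking $\eta=t^{-2/3}$ gives
$$1-|m_j(t)|\le2t^{-2/3}+2c^{-1}t^{2\kappa/3}\exp(-|\beta_j^\star|t^{1/3})=o(t^{-1/2}).$$

*Step 3: sampling error.* The law of $Y$ is fixed and sub-Gaussian. Choose $C$ so that $\mathbb P(|Y|>C\sqrt{\log n})\le n^{-2}$ for large $n$. With probability tending to one, no observed response exceeds this level in absolute value. Below this level, $e^{tY}\le n^{o(1)}$.

Since $\mathbb Ee^{2tY}\le n^{o(1)}$, the Cauchy–Schwarz inequality shows that truncation at this level changes $M(t)$ and each $F_{j,1}(t)$ by at most $n^{-1+o(1)}$. The weights $w_{ij}$ are uniformly bounded by (A2). Hoeffding's inequality and a union bound therefore give, with probability tending to one,
$$|\widehat M(t)-M(t)|+\max_j|\widehat F_{j,1}(t)-F_{j,1}(t)|\le n^{o(1)}\sqrt{\log(np)/n}.$$
We also have $M(t)\ge e^{t\mathbb EY}\ge n^{-o(1)}$ and $|m_j(t)|\le1$. As $\gamma<1$,
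$$\max_j|\widehat F_{j,1}(t)/\widehat M(t)-m_j(t)|=o_p(t^{-1/2}).$$
Together with Steps 1 and 2, this proves $\mathbb P(\widehat S=S_0)\to1$.

*Step 4: estimation.* Applying (E2) successively to the coordinates in $S_0$ shows that every corner of $[-1,1]^{S_0}$ is in the support of $X_{S_0}$. So $X_{S_0}$ satisfies (B2), and Theorems 2(iv) and 3 apply to the regression of $Y$ on $X_{S_0}$. On the event $\widehat S=S_0$, Algorithm 1 returns the estimator for that regression, padded with zeros. ∎
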